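# DIMENSION-FREE CONVERSES FOR INVERSE REGRESSION: FROM RELAXED LINEARITY TO APPROXIMATE NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The linearity condition of inverse regression has been relaxed in two ways: by letting $E(X|b^\top X)$ be a combination of finitely many functions, and by modelling the predictors as a finite skew-elliptical mixture. We show that, for sub-exponential predictors, the first relaxation leads approximately to the second. Suppose that $d$ functions, which may depend on $b$, suffice for every $b$ in a neighborhood of one direction. Then the standardized predictor vector is within $\delta$, in max-sliced Wasserstein distance, of a mixture of $N$ normal distributions. Here $N$ depends on $d$, $\delta$, the tail constant and the size of the neighborhood, but not on the number of predictors. The result is stable under small errors, and finitely many moments cannot replace the tail assumption. For log-concave predictors, one may instead approximate by a distribution that is normal outside boundedly many skewing directions. Given a moment bound of order above two, this last conclusion also holds when the principal Hessian matrices of all single-index regressions have bounded rank. Under the same moment bound, approximate Stein formulas of bounded size exist if and only if approximating normal mixtures of bounded size do. The proofs use compactness and give no explicit constants.

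*Key words and phrases:* Central solution space, linearity condition, mixture skew-elliptical distributions, Stein's Lemma, sufficient dimension reduction.

## 1. Introduction

Let $Y$ be a response and $X$ a vector of $p$ predictors. Sufficient dimension reduction looks for a $p\times K$ matrix $B$ such that

$$Y\perp\!\!\!\perp X\mid B^\top X. \tag{1.1}$$

The smallest column space of such a matrix is the central subspace (Cook (1998)). Sliced inverse regression (SIR, Li (1991)) estimates it from the covariances between $X$ and functions of $Y$. Principal Hessian directions (pHd, Li (1992)) and sliced average variance estimation (SAVE, Cook and Weisberg (1991)) use second moments. All three rely on the linearity of $E(X|B^\top X)$. Since $B$ is unknown, linearity is usually imposed in every direction. A theorem of Eaton (1986) then says what has been assumed: $X$ is elliptical.

Two relaxations preserve the parametric character of these methods. In the central solution space approach of Li and Dong (2009) and Dong and Li (2010), $E(X|B^\top X)$ is a combination of finitely many basis functions. Guan, Xie and Zhu (2017) took $X$ to be a finite mixture of skew-elliptical distributions and extended Stein's Lemma to that class. Luo and Guo (2023) developed further mixture-based adjustments.

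To our knowledge, neither relaxation has had a counterpart of Eaton's theorem. Guan, Xie and Zhu (2017) asked which skewed distributions meet the requirements of the central solution space method, and how far ellipticity can be violated. Luo and Guo (2023) observed that the finite-basis condition lacks an interpretation in terms of the distribution of $X$. A finite skew-elliptical mixture satisfies this condition for a suitable basis. The question is whether anything substantially different does.

We prove that, for sub-exponential predictors, nothing does. If a basis of bounded size is available at every direction near a given one, then a single normal mixture of bounded size approximates all one-dimensional projections of $X$ (Theorem 1). The point is that the size of the mixture does not depend on $p$. For fixed $p$, normal mixtures approximate everything, but independent copies of a skewed variable already require a number of components at least of order $\sqrt p$.

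The same method gives three further results.

- For log-concave predictors, the mixture can be replaced by a distribution that is normal outside boundedly many skewing directions (Corollary 1).
- Under a moment bound of order above two, a class of distributions has approximate Stein formulas of bounded size exactly when it is uniformly approximable by finite normal mixtures (Theorem 2).
- Under that moment bound, if pHd finds boundedly many directions in every single-index regression, then $X$ is nearly normal outside boundedly many directions (Theorem 3).

The closest earlier work concerns a basis with one function. Eaton's theorem then gives sphericity, and projections of spherical distributions are close to normal scale mixtures in high dimensions (Diaconis and Freedman (1987)). Meyer and Reisner (1991) characterized elliptical log-concave measures through the centroids of their sections. With two or more basis functions, there is no rotational symmetry to start from. Hall and Li (1993) and Steinberger and Leeb (2018) showed that linearity holds approximately for *most* directions under mild assumptions. Our hypothesis concerns *every* direction in a neighborhood, as a guarantee that tolerates errors in the index must.

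Our proofs borrow the use of limiting random measures to study spaces of random variables from Aldous (1977, 1981). They also use the theorem of Marcinkiewicz (1939), and an averaging of projections modelled on quasicentral approximate units (Arveson (1977)).

Section 2 introduces the distributions and conditions. The converses are stated in Section 3, and Section 4 gives examples that delimit them. Section 5 discusses limitations. The Appendix contains the proofs.

## 2. Mixtures and Relaxed Linearity

We call $X$ standardized if $E(X)=0$ and $\mathrm{Var}(X)=I_p$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Distributions are compared in the max-sliced Wasserstein distance

$$\rho(X,\tilde X)=\sup_{|b|=1}W_1(b^\top X,b^\top\tilde X),$$

where $W_1(U,V)$ is the infimum of $E|U-V|$ over all couplings. We use two tail conditions.

**(M)** $E|b^\top X|^r\le L$ for every unit vector $b$, where $r>2$.

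**(E)** $E\exp(|b^\top X|/L)\le 2$ for every unit vector $b$.

Condition (E) implies (M) with a different constant. Every standardized log-concave vector satisfies (E) with a universal $L$ (Borell (1974)).

**Definition 1** (Skew-elliptical mixture). A vector $\mu+AW$ is skew-elliptical with $q$ skewing directions if the law of $W$ is invariant under all orthogonal maps that fix a $q$-dimensional subspace $C$ pointwise. A mixture of $m$ such laws is called MMSE$(m,q)$.

The components include every density that depends only on $(x-\mu)^\top\Sigma^{-1}(x-\mu)$ and $q$ linear forms. The class therefore contains the mixtures of Guan, Xie and Zhu (2017). Normal components, which we allow to be singular, have $q=0$.

**Definition 2** (Wide-sense skew-normal distribution). For an orthogonal projection $P$ of rank $q$, put

$$X^P=PX+(I_p-P)Z,$$

where $Z\sim N(0,I_p)$ is independent of $X$. We call $X^P$ wide-sense skew-normal with $q$ skewing directions.

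If $X^P$ has a density, that density is the standard normal density multiplied by a function of $Px$.

**Definition 3** (Finite-basis condition). The $d$-term condition holds at $b$ if

$$E(X|b^\top X)=a_1f_1(b^\top X)+\cdots+a_df_d(b^\top X) \tag{2.1}$$

for some vectors $a_j$ and measurable functions $f_j$, all of which may depend on $b$.

Equivalently, the vectors $E\{h(b^\top X)X\}$, with $h$ bounded, span at most $d$ dimensions. For standardized $X$, the case $d=1$ is the linearity condition. Polynomial and spline models with $d$ basis functions are special cases of (2.1).

**Proposition 1.** (a) *An MMSE$(m,q)$ vector with finite mean satisfies the $d$-term condition at every $b$, with $d=m(q+2)$.*

(b) *Let $X$ be standardized and wide-sense skew-normal with $q$ skewing directions. If $Y\perp\!\!\!\perp X|b^\top X$ and $g$ is bounded, then $E\{g(Y)(XX^\top-I_p)\}$ has rank at most $q+1$.*

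## 3. Converses to Stein's Lemma

### 3.1. The finite-basis condition

It is enough to examine SIR in the simplest regressions. For a unit vector $b$, let

$$Y_b=b^\top X+\varepsilon,\qquad \Lambda(b)=\mathrm{Var}\{E(X|Y_b)\},$$

where $\varepsilon\sim N(0,1)$ is independent of $X$. Write $\sigma_j(A)$ for the $j$th largest singular value of $A$, with $\sigma_j(A)=0$ for $j>p$. By the tower property, (2.1) implies $\sigma_{d+1}\{\Lambda(b)\}=0$.

**Theorem 1.** *For every integer $d\ge1$ and all $L,\gamma,\delta>0$, there are $\eta>0$ and an integer $N$ with the following property. Let $p$ be arbitrary, and let $X\in\mathbb R^p$ be standardized and satisfy* (E). *Suppose that, for some unit vector $b_0$,*

$$\sigma_{d+1}\{\Lambda(b)\}\le\eta\quad\text{for all unit } b \text{ with } |b-b_0|\le\gamma. \tag{3.1}$$

*Then $\rho(X,\tilde X)\le\delta$ for some mixture $\tilde X$ of at most $N$ normal distributions. In particular, this holds if the $d$-term condition is satisfied at all these $b$.*

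**Remark 1.** Li and Dong (2009) need their condition only at the true $B$. Theorem 1 describes what happens when the condition survives small changes of $B$. It applies to any structural dimension, because if $E(X|B^\top X)$ takes values in a $d$-dimensional space, so does $E(X|b^\top X)$ for each column $b$ of $B$.

**Remark 2.** The conclusion needs no skewed components. Skewness along boundedly many directions is absorbed by the component means. The component covariance matrices need not be proportional.

**Corollary 1.** *For all $d,\gamma,\delta$ there are $\eta>0$ and $N$, not depending on $p$, such that every standardized log-concave $X$ satisfying* (3.1) *has $\rho(X,X^P)\le\delta$ for some projection $P$ of rank at most $N$.*

For the uniform distribution on a convex body, (2.1) says that the centroids of the sections orthogonal to $b$ lie in a $d$-dimensional subspace. Corollary 1 describes the standardized bodies that have this property for all $b$ in a spherical cap.

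### 3.2. A necessary and sufficient condition for Stein's formula

Let $\mathcal H_K$ be the class of $C^1$ functions on $\mathbb R^K$ with $|h|\le1$ and $|\nabla h|\le1$. For $\tilde X\sim\sum_jw_jN(\mu_j,\Sigma_j)$ and $h\in\mathcal H_K$, Stein's Lemma applied to each component gives

$$E\{h(B^\top\tilde X)\tilde X\}=\sum_jw_j\big\{\mu_jE_jh(B^\top\tilde X)+\Sigma_jB\,E_j\nabla h(B^\top\tilde X)\big\}. \tag{3.2}$$

Here $E_j$ is expectation under the $j$th component. The formula is useful because one short list of vectors and matrices serves for all $B$ and $h$. The next definition isolates this feature.

**Definition 4.** We say that $X$ has a Stein formula of size $m$ and error $\eta$ for $K$ indices if there are vectors $c_1,\dots,c_m$ and matrices $A_1,\dots,A_m$, all of norm at most $m$, with the following property. For each $p\times K$ matrix $B$ with $\|B\|\le1$ and each $h\in\mathcal H_K$,

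$$\Big|E\{h(B^\top X)X\}-\sum_{j=1}^m(\alpha_jc_j+A_jB\beta_j)\Big|\le\eta \tag{3.3}$$

for some $\alpha_j\in[-1,1]$ and $\beta_j\in\mathbb R^K$ with $|\beta_j|\le1$.

**Theorem 2.** *Let $\mathcal X$ be a class of standardized vectors, of arbitrary dimensions, satisfying* (M) *with common $r$ and $L$. The following are equivalent.*

(a) *For every $\delta>0$ there is $N$ such that each member of $\mathcal X$ is within $\rho$-distance $\delta$ of a mixture of at most $N$ normal distributions.*

(b) *For every $\eta>0$ there is $m$ such that each member has a Stein formula of size $m$ and error $\eta$ for one index.*

(c) *For every $K$ and $\eta>0$ there is $m$ such that each member has a Stein formula of size $m$ and error $\eta$ for $K$ indices.*

Theorems 1 and 2 together turn a local assumption on one index into a global statement on several.

**Corollary 2.** *Let $X$ be standardized, satisfy* (E), *and satisfy the $d$-term condition at all unit vectors within $\gamma$ of some unit vector. Then, for all $K$ and $\eta>0$, it has a Stein formula of error $\eta$ for $K$ indices whose size depends only on $d,L,\gamma,K$ and $\eta$.*

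### 3.3. Second-order methods

For pHd, a bound on the number of directions is more restrictive, and exponential tails are not needed. The next result is an approximate converse to Proposition 1(b).

**Theorem 3.** *For every integer $d\ge1$, every $r>2$ and all $L,\delta>0$, there are $\eta>0$ and $N$, not depending on $p$, with the following property. Let $X$ be standardized and satisfy* (M). *Suppose that*

$$\sigma_{d+1}\big[E\{g(Y_b)(XX^\top-I_p)\}\big]\le\eta \tag{3.4}$$

*for every unit $b$ and every measurable $g$ with $|g|\le1$. Then $\rho(X,X^P)\le\delta$ for some projection $P$ of rank at most $N$.*

**Remark 3.** The theorem also covers SAVE. Suppose the $(d+1)$th eigenvalue of $E[\{I_p-\mathrm{Var}(X|Y_b)\}^2]$ is at most $\theta$. For a unit $v$ orthogonal to the first $d$ eigenvectors, $E|\{I_p-\mathrm{Var}(X|Y_b)\}v|\le\theta^{1/2}$, and hence $v^\top\Lambda(b)v\le\theta^{1/2}$. Writing $E(XX^\top|Y_b)=\mathrm{Var}(X|Y_b)+E(X|Y_b)E(X|Y_b)^\top$ gives (3.4) with $\eta=\theta^{1/2}+\theta^{1/4}$.

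## 4. Examples

**Example 1** (The conclusion is a real restriction). Let $X$ have independent coordinates with a common standardized law $F$. Let $\Delta\le1$ be the $W_1$-distance from $F$ to the class of centered normal scale mixtures. That class is weakly closed, so $\Delta>0$ whenever $F$ lies outside it, as every asymmetric $F$ does. We claim that each mixture $\tilde X\sim\sum_{j\le N}w_jN(\mu_j,\Sigma_j)$ satisfies

$$\rho(X,\tilde X)\ge\Delta-2N/\sqrt p. \tag{4.1}$$

We may assume $\rho(X,\tilde X)\le1$. Then $E|b^\top\tilde X|\le2$ for all unit $b$, so $w_j|\mu_j|\le2$. Averaging over coordinates gives an $i$ with $\sum_jw_j|\mu_{ji}|\le2N/\sqrt p$. The $i$th coordinate of $\tilde X$ is thus within $2N/\sqrt p$ of a centered scale mixture, which proves (4.1).

In particular, take standardized chi-square coordinates, as in the simulations of Guan, Xie and Zhu (2017). By Theorem 1, for all $d$ and $\gamma$ there is $\eta>0$ such that, for large $p$, every spherical cap of radius $\gamma$ contains a $b$ at which SIR has more than $d$ eigenvalues above $\eta$.

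**Example 2** (Finitely many moments do not suffice in Theorem 1). Fix $k\ge2$, and for $0<a\le1$ put

$$\chi(t)=(-1)^{k+1}|t|^{2k+1}-t^{2k+2},\qquad \psi_a(t)=\exp\{-t^2/2+a\chi(t)\}.$$

Note that $\chi\le1$. The function $e^{-t^2/2}(e^{a\chi}-1-a\chi)$ is smooth on each half-line and vanishes to order $4k+2$ at zero. It is therefore $C^{2k+2}$, and its derivatives up to that order have $L^1$-norm $O(a^2)$. So the inverse Fourier transform of $\psi_a$ is

$$f_a(x)=\phi(x)+a\,u(x)+O\{a^2(1+|x|)^{-2k-2}\},$$

where $\phi$ is the standard normal density and $u$ is the inverse transform of $\chi(t)e^{-t^2/2}$.

Integration by parts gives $u(x)\sim(2k+1)!/(\pi x^{2k+2})$ as $|x|\to\infty$. Hence $f_a>0$ for small $a$. It is then a standardized density with finite moments of order $2k$.

Let $X$ have independent coordinates with this density. By Rosenthal's inequality, (M) holds with $r=2k$ uniformly in $p$. Differentiating the characteristic function shows that $E(e^{\mathrm isb^\top X}X)$ is, for every $s$, a combination of the three vectors

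$$b,\qquad(\mathrm{sgn}(b_i)b_i^{2k})_{i\le p},\qquad(b_i^{2k+1})_{i\le p}.$$

Thus the 3-term condition holds at every $b$. The characteristic function of a centered normal scale mixture is bounded below by $ce^{-Ct^2}$ for some $c,C>0$, while $\psi_a$ is not. By (4.1), the conclusion of Theorem 1 fails as $p\to\infty$.

## 5. Concluding Remarks

Mixtures were brought into inverse regression as a tractable model for non-elliptical predictors. Theorem 1 shows that they are also approximately necessary. For sub-exponential predictors, every finite-basis model for $E(X|b^\top X)$ that remains correct under small changes of $b$ leads back to them.

The results have three limitations. First, $\eta$ and $N$ come from compactness, and we have no explicit bounds for them. In particular, the tolerance $\eta$ in (3.1) depends on $d$. Second, $\rho$ controls low-dimensional projections, and we do not claim that a likelihood fit in $\mathbb R^p$ would find the approximating mixture. Third, all statements concern population quantities. Explicit constants, and an efficient way to estimate the mixture, remain open.

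## Appendix: Proofs

**Proof of Proposition 1.** (a) Consider one component $X=\mu+AW$. The vector $E\{h(b^\top X)W\}$ is fixed by each orthogonal map that fixes $C$ and $A^\top b$, so it lies in their span. Hence $E\{h(b^\top X)X\}\in\mathrm{span}(\mu,AA^\top b)+AC$. Now sum over the components.

(b) Let $v$ be orthogonal to $b$ and to the skewing directions. Then $v^\top X\sim N(0,|v|^2)$ is independent of the pair formed by $Y$ and the projection of $X$ on $v^\perp$. So the matrix annihilates $v$. $\square$

### A.1. The limit process

Let $X_n\in\mathbb R^{p_n}$ be standardized vectors satisfying (M) with common constants. Fix a free ultrafilter $\mathcal U$ on the positive integers. "For most $n$" means for a set of $n$ that belongs to $\mathcal U$. Every such set is infinite.

The construction of Loeb (1975), applied to the probability spaces carrying the $X_n$, gives a probability space $(\Omega,\mathbb P)$ with two properties.

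- Each tight sequence of random variables defines a random variable on $\Omega$. The joint law of finitely many such variables is the weak $\mathcal U$-limit of the joint laws.
- The indicator of each event of $\Omega$ is, almost surely, defined by a sequence of indicators.

Let $H$ be the Hilbert space of bounded sequences $\xi=(\xi_n)$, $\xi_n\in\mathbb R^{p_n}$, with $\langle\xi,\xi'\rangle=\lim_{\mathcal U}\xi_n^\top\xi_n'$, modulo sequences of norm zero. Let $X(\xi)$ be the variable defined by $(\xi_n^\top X_n)$. By uniform integrability, $\xi\mapsto X(\xi)$ is a linear isometry from $H$ into $L^2(\Omega)$. It inherits (M), and also (E) when that is assumed. Put $\varphi(\xi)=Ee^{\mathrm iX(\xi)}$.

We use the compactness theorem for stable convergence (Aldous (1977); Häusler and Luschgy (2015, Chapter 3)). A tight sequence $Z_j$ has a subsequence along which

$$E\{Wf(Z_j)\}\to E\Big\{W\int f\,d\nu\Big\}$$

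for all integrable $W$ and bounded continuous $f$. The stable limit $\nu$ is a random probability measure, measurable with respect to the $Z_j$.

Call $\nu$ a *null limit* if it is the stable limit of $X(\zeta_j)$ for a sequence $\zeta_j$ that tends weakly to zero in $H$. Such a $\nu$ has finite variance almost surely. Its mean is the weak limit of $X(\zeta_j)$ in $L^2$, which is zero. Two further facts will be used.

**(F1)** Fix $\xi_0\in H$. Let $j_M\to\infty$, then $j_{M-1}\to\infty$, and so on down to $j_1$. In this iterated limit,

$$\big(X(\xi_0),X(\zeta_{j_1}),\dots,X(\zeta_{j_M})\big)\Rightarrow\big(X(\xi_0),U_1,\dots,U_M\big),$$

where, given $\omega\in\Omega$, the $U_i$ are independent with law $\nu$. This follows by applying stable convergence $M$ times to product test functions. Expectations converge for continuous functions of quadratic growth under (M), and of polynomial growth under (E).

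**(F2)** Let $W$ be integrable and measurable with respect to the $X(\zeta_j)$. If $E\{We^{\mathrm iX(\xi_0)}\}=0$ for all $\xi_0\in H$, then $W=0$ almost surely. This follows from Fourier uniqueness and martingale convergence.

Each converse will be reduced to the following property.

**(G)** Every null limit is almost surely $N(0,s)$, for a random variance $s\ge0$.

### A.2. From normal limits to finite mixtures

Under (G), let $\mathcal S$ be the set of the variances $s$ that arise from weakly null sequences in the unit ball of $H$.

**Lemma A.1.** *Under* (G), *the set $\mathcal S$ is relatively compact in $L^1(\Omega)$.*

**Proof.** Take $s_i\in\mathcal S$, arising from sequences $(\zeta_{ij})_j$. As $j\to\infty$, the variables $\cos X(\zeta_{ij})$ tend weakly in $L^2$ to $e^{-s_i/2}$, and $E\cos\{\sqrt2X(\zeta_{ij})\}\to Ee^{-s_i}$.

These countably many vectors and variables lie in separable subspaces, on whose bounded sets the weak topology is metrizable. We can therefore choose $\zeta_i=\zeta_{i,j(i)}$ so that $\zeta_i\to0$ weakly and

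$$\cos X(\zeta_i)-e^{-s_i/2}\to0\ \text{ weakly in }L^2,\qquad E\cos\{\sqrt2X(\zeta_i)\}-Ee^{-s_i}\to0.$$

By (G), a subsequence of $X(\zeta_i)$ converges stably to some $N(0,s)$. Along it, $e^{-s_i/2}\to e^{-s/2}$ weakly and $Ee^{-s_i}\to Ee^{-s}$. Weak convergence with convergence of norms is strong convergence, so $s_i\to s$ in probability. By (M), $Es_i^{r/2}\le L$, and so $s_i\to s$ in $L^1$. $\square$

**Lemma A.2.** *Assume* (G) *and let $\delta>0$. There is $N$ such that, for most $n$, $X_n$ is within $\rho$-distance $\delta$ of a mixture of at most $N$ normal distributions. If all members of $\mathcal S$ are constants, there is also $N$ such that, for most $n$, $\rho(X_n,X_n^{P_n})\le\delta$ for a projection $P_n$ of rank at most $N$.*

**Proof.** The laws on $\mathbb R$ with second moment at most one form a $W_1$-compact set. Hence there are $R\ge1$ and $\theta>0$ such that two of these laws are within $\delta$ whenever their characteristic functions differ by at most $\theta$ on $[-R,R]$. Choose $\tau>0$ and an integer $M$ with

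$$5R^2(\tau+M^{-1/2})+R\tau<\theta.$$

*Step 1: a partition and a chain of subspaces.* By Lemma A.1 there is a finite partition $\mathcal F$ of $\Omega$, into events of positive probability, such that

$$E|s-\bar s|\le\tau\quad\text{for all }s\in\mathcal S,\qquad\text{where }\bar s=E(s|\mathcal F). \tag{A.1}$$

Put $q(\xi)=E\{X(\xi)^2|\mathcal F\}$. For $A\in\mathcal F$, define an operator on $H$ by $\langle\Sigma_A\xi,\xi'\rangle=E\{1_AX(\xi)X(\xi')\}$. These operators are positive semidefinite and sum to the identity.

Given a finite-dimensional $D\subset H$, set

$$D_1=D,\qquad D_{k+1}=\sum_{A\in\mathcal F}\Sigma_AD_k\supseteq D_k.$$

Let $P_k$ be the projection on $D_k$ and $Q_k=I-P_k$. Since $\Sigma_AP_k\xi\in D_{k+1}$, the Cauchy–Schwarz inequality gives

$$E|q(\xi)-q(P_k\xi)-q(Q_k\xi)|=2\sum_A|\langle\Sigma_AP_k\xi,(P_{k+1}-P_k)\xi\rangle|\le2|\xi|\,|(P_{k+1}-P_k)\xi|.$$

The increments $(P_{k+1}-P_k)\xi$ are orthogonal, so

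$$\frac1M\sum_{k=1}^ME|q(\xi)-q(P_k\xi)-q(Q_k\xi)|\le\frac{2|\xi|^2}{\sqrt M}. \tag{A.2}$$

*Step 2: the choice of $D$.* Define

$$\varphi_D(\xi)=\frac1M\sum_{k=1}^ME\exp\{\mathrm iX(P_k\xi)-q(Q_k\xi)/2\}.$$

We claim that some $D$ satisfies

$$|\varphi(\xi)-\varphi_D(\xi)|\le5R^2(\tau+M^{-1/2})\quad\text{for all }|\xi|\le R. \tag{A.3}$$

Suppose not. Choose recursively $\xi_j$ violating (A.3) for $D^j=\mathrm{span}(\xi_1,\dots,\xi_{j-1})$, and write $P_k^j,Q_k^j$ for the corresponding projections. Along a subsequence, $\xi_j$ tends weakly to some $\xi$. This limit lies in the closure of $\bigcup_jD^j$, so $P_k^j\xi\to\xi$.

Put $\zeta_j=\xi_j-\xi$. For fixed $k$, the projections $P_k^j$ increase with $j$ and therefore converge strongly. It follows that $\zeta_j$, $P_k^j\zeta_j$ and $Q_k^j\zeta_j$ all tend weakly to zero. Their norms are at most $2R$. By (G), along a further subsequence their images under $X$ have centered normal stable limits. Call the respective variances $s$, $u_k$ and $v_k$, for $k\le M$. All of them belong to $4R^2\mathcal S$.

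By uniform integrability, on each cell of $\mathcal F$,

$$q(\zeta_j)\to\bar s,\qquad q(P_k^j\zeta_j)\to\bar u_k,\qquad q(Q_k^j\zeta_j)\to\bar v_k.$$

Also $P_k^j\xi_j=\xi+P_k^j\zeta_j+o(1)$ and $Q_k^j\xi_j=Q_k^j\zeta_j+o(1)$ in norm. Consequently

$$\varphi(\xi_j)\to Ee^{\mathrm iX(\xi)-s/2},\qquad\varphi_{D^j}(\xi_j)\to\frac1M\sum_{k=1}^MEe^{\mathrm iX(\xi)-(u_k+\bar v_k)/2}.$$

By (A.1), and by (A.2) applied to $\zeta_j$, these limits differ by at most

$$\frac1{2M}\sum_{k=1}^M\Big(E|s-\bar s|+E|u_k-\bar u_k|+E|\bar s-\bar u_k-\bar v_k|\Big)\le4R^2(\tau+M^{-1/2}).$$

This contradicts the choice of $\xi_j$ and proves (A.3).

*Step 3: return to finite dimensions.* Fix $D$ satisfying (A.3). As $D_M$ is finite-dimensional, $\mathcal F$ has a finite refinement $\mathcal G$, with cells of positive probability, such that

$$E\big|X(\xi)-E\{X(\xi)|\mathcal G\}\big|\le\tau|\xi|\quad\text{for }\xi\in D_M.$$

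Let $\tilde\varphi$ be obtained from $\varphi_D$ by replacing $X(P_k\xi)$ with $E\{X(P_k\xi)|\mathcal G\}$. Then $|\tilde\varphi(\xi)-\varphi_D(\xi)|\le R\tau$ for $|\xi|\le R$.

Represent $\mathcal F$ and $\mathcal G$ by nested partitions $\mathcal F_n$ and $\mathcal G_n$. Represent $P_k$ by the projections $P_{k,n}$ on the spans of representatives of a basis of $D_k$, and put $Q_{k,n}=I-P_{k,n}$.

Define $\tilde X_n$ as follows. Choose $k\le M$ uniformly. Independently choose a cell $G\in\mathcal G_n$ with its own probability, and let $A\in\mathcal F_n$ contain $G$. Then draw from

$$N\big(P_{k,n}E(X_n|G),\ Q_{k,n}E(X_nX_n^\top|A)Q_{k,n}\big).$$

This is a mixture of at most $N=M|\mathcal G|$ normal laws. Jensen's inequality gives $E(b^\top\tilde X_n)^2\le|b|^2$.

For any $\xi_n$ with $|\xi_n|\le R$, the characteristic functions of $X_n$ and $\tilde X_n$ at $\xi_n$ have $\mathcal U$-limits $\varphi(\xi)$ and $\tilde\varphi(\xi)$. Choose $\xi_n$ to maximize their difference over this ball. It follows that the maximum is below $\theta$ for most $n$. Thus $\rho(X_n,\tilde X_n)\le\delta$.

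If all members of $\mathcal S$ are constants, take $\mathcal F$ trivial. Then $D_k=D$ and $q(\xi)=|\xi|^2$, so $\varphi_D$ is the limit of the characteristic functions of $X_n^{P_{1,n}}$. The same argument applies without $\mathcal G$. $\square$

### A.3. Proofs of the converses

**Proof of Theorem 1.** Suppose the theorem fails for some $d,L,\gamma,\delta$. Then there are standardized $X_n$ satisfying (E), and satisfying (3.1) with $\eta=1/n$ and centers $b_{0,n}$, that are at distance more than $\delta$ from every mixture of at most $n$ normal laws. By Lemma A.2, it suffices to prove (G) for this sequence.

*Step 1: a rank condition on $H$.* Let $b_0=(b_{0,n})\in H$. Take a unit $b\in H$ with $|b-b_0|<\gamma$, represented by unit vectors $b_n$, and take $v_1,\dots,v_{d+1}\in H$. Choose unit vectors $a_n\in\mathbb R^{d+1}$ so that $w_n=\sum_ia_{n,i}v_{i,n}$ is orthogonal to the first $\min(d,p_n)$ eigenvectors of the SIR matrix of $X_n$ at $b_n$. For most $n$ and all real $t$,

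$$e^{-t^2/2}\big|E(w_n^\top X_n\,e^{\mathrm itb_n^\top X_n})\big|=\big|E(w_n^\top X_n\,e^{\mathrm itY_{b_n}})\big|\le|w_n|/\sqrt n.$$

Let $a=\lim_{\mathcal U}a_n$, which is a unit vector. Then $\sum_ia_iE\{X(v_i)e^{\mathrm itX(b)}\}=0$ for all $t$. Differentiation at $t=0$ shows that, for all integers $k_1,\dots,k_{d+1}\ge0$,

$$\det\big(E\{X(v_i)X(b)^{k_l}\}\big)_{i,l\le d+1}=0. \tag{A.4}$$

This determinant is a homogeneous polynomial in $b$ that vanishes on a nonempty open cone. Restricting it to lines through that cone shows that it vanishes for every $b\in H$.

*Step 2: a null limit has finitely many nonzero cumulants.* Let $\nu$ be a null limit, with random cumulants $\kappa_1,\kappa_2,\dots$. By (E), $E\int e^{c|x|}d\nu(x)<\infty$ for some $c>0$. In particular, each $\kappa_k$ has moments of all orders.

Fix an integer $M$ and $t\in\mathbb R^M$. Apply (A.4) with $b=\sum_lt_l\zeta_{j_l}$ and with the $v_i$ chosen among the $\zeta_{j_l}$. By (F1), the formal power series

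$$G_i(z)=\sum_{k\ge0}\frac{z^k}{k!}E\Big\{U_i\Big(\sum_{l=1}^Mt_lU_l\Big)^k\Big\},\qquad i\le M,$$

span a space of dimension at most $d$. Let $\pi_l=\sum_it_i^l$ be the power sums. Conditional independence of the $U_i$ gives

$$G_i(z)=\sum_{k\ge1}\frac{t_i^{k-1}}{(k-1)!}F_k(z),\qquad F_k(z)=z^{k-1}E\Big\{\kappa_k\exp\Big(\sum_{l\ge1}\frac{\kappa_l\pi_lz^l}{l!}\Big)\Big\},$$

where expectations are taken coefficient by coefficient. Modulo $z^M$, only the terms with $k\le M$ remain. If the $t_i$ are distinct, the Vandermonde matrix is invertible, and so

$$\dim\mathrm{span}(F_1,\dots,F_M)\le d\quad\text{modulo }z^M. \tag{A.5}$$

The coefficient of $z^{2k-1}$ in $F_k$ is $E(\kappa_k^2)\pi_k/k!$ plus a polynomial in $\pi_1,\dots,\pi_{k-1}$. The power sums $\pi_1,\dots,\pi_M$ are algebraically independent. So this coefficient is a nonzero polynomial in $t$ whenever $k\le M$ and $E(\kappa_k^2)>0$.

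Suppose that $E(\kappa_k^2)>0$ for infinitely many $k$. Choose such indices $k_1,\dots,k_{d+1}$ with $k_{i+1}>2k_i$, and let $M=2k_{d+1}$. Choose $t$ with distinct coordinates at which the $d+1$ corresponding coefficients are nonzero. The lowest nonzero term of $F_{k_i}$ then has degree in $[k_i-1,2k_i-1]$. These intervals are disjoint and lie below $M$. Hence $F_{k_1},\dots,F_{k_{d+1}}$ are linearly independent modulo $z^M$, contrary to (A.5).

*Step 3: normality.* Almost surely, $\nu$ has an exponential moment and only finitely many nonzero cumulants. Its characteristic function is analytic in a strip and equals the exponential of a polynomial near zero, hence on the whole real line. By Marcinkiewicz (1939), a characteristic function has this form only if the polynomial has degree at most two. Since $\nu$ has mean zero, (G) follows. $\square$

**Proof of Corollary 1.** Take a sequence of log-concave counterexamples, with $\eta=1/n$ and $N=n$. Condition (E) holds with a universal constant, so the preceding proof gives (G). By Lemma A.2, it remains to show that each limiting variance $s$ is constant. We may assume $E(s)>0$.

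Log-concavity of measures is preserved by linear maps and weak limits (Borell (1974)). By (F1), the vector $(U_1,\dots,U_M)$ is therefore log-concave. It has mean zero and covariance $E(s)I_M$.

The thin-shell theorem of Klartag (2007) states that $|V_M|^2/M\to1$ in probability for any standardized log-concave vectors $V_M\in\mathbb R^M$. Hence $M^{-1}\sum_iU_i^2\to E(s)$ in probability. By the conditional law of large numbers, the same average tends to $s$. Thus $s=E(s)$. $\square$

**Proof of Theorem 2.** Clearly (c) implies (b).

*(b) implies (a).* If (a) fails for some $\delta$, choose $X_n\in\mathcal X$ at distance more than $\delta$ from all mixtures of at most $n$ normal laws. By Lemma A.2, it suffices to prove (G).

Fix $\eta>0$. The vectors and matrices in (3.3) define vectors $c_l$ and bounded operators $A_l$ on $H$, for $l\le m$. For $R\ge1$ and $|\xi|\le R$, apply (3.3) with $B=\xi_n/R$ and with $h(x)=\cos(Rx)/R$ and $\sin(Rx)/R$. This gives, for all $v\in H$,

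$$\big|E\{X(v)e^{\mathrm iX(\xi)}\}\big|\le2R\Big\{\eta|v|+\sum_{l\le m}\big(|\langle v,c_l\rangle|+|\langle v,A_l\xi\rangle|\big)\Big\}. \tag{A.6}$$

Let $\nu$ be the null limit of $X(\zeta_j)$, and let $\psi$ be its random characteristic function. Pass to a subsequence along which each $\langle\zeta_j,A_l\zeta_j\rangle$ converges. This does not change $\nu$. For real $t,u$, take

$$\xi=\xi_0+t\zeta_{j_1}+u\zeta_{j_2},\qquad v=u\zeta_{j_1}-t\zeta_{j_2}.$$

In the iterated limit, the two diagonal terms of $\langle v,A_l\xi\rangle$ cancel. Its other terms, and $\langle v,c_l\rangle$, vanish by weak convergence. Since $\eta$ is arbitrary, (A.6) and (F1) yield

$$E\big[e^{\mathrm iX(\xi_0)}\{u\psi'(t)\psi(u)-t\psi(t)\psi'(u)\}\big]=0.$$

By (F2), the expression in braces vanishes almost surely for all rational $t,u$, and then for all $t,u$ by continuity. This is the differential equation behind Maxwell's characterization of the normal law. Choosing $u\ne0$ with $\psi(u)\ne0$ gives $\psi'(t)=-st\psi(t)$, where necessarily $s=-\psi''(0)\ge0$. Thus $\nu=N(0,s)$.

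*(a) implies (c).* Fix $K$ and $\eta$. We first show that there is $\delta>0$ such that, for standardized $X$, the bound $\rho(X,\tilde X)\le\delta$ implies

$$\big|E\{h(B^\top X)X\}-E\{h(B^\top\tilde X)\tilde X\}\big|\le\eta/2\quad\text{for all }\|B\|\le1,\ h\in\mathcal H_K. \tag{A.7}$$

Otherwise there are counterexamples with $\rho(X_n,\tilde X_n)\to0$, witnessed by $B_n$, $h_n$ and unit vectors $v_n$. Along a subsequence, $(B_n^\top X_n,v_n^\top X_n)$ converges in law and $h_n$ converges locally uniformly. By the Cramér–Wold device, $(B_n^\top\tilde X_n,v_n^\top\tilde X_n)$ has the same limit. The last coordinates of both sequences converge in $W_1$ and so are uniformly integrable. The two expectations in the direction $v_n$ thus have the same limit, a contradiction.

Decrease $\delta$ so that $\delta\le\min(1,\eta/4)$, and take $\tilde X$ from (a). The components of weight below $\delta^2/N$ have total weight at most $\delta^2$. By coupling $v^\top\tilde X$ with $v^\top X$ and using the Cauchy–Schwarz inequality, they contribute at most $2\delta\le\eta/2$ to $E|v^\top\tilde X|$ for each unit $v$.

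Every other component has $E_j|v^\top\tilde X|\le2N/\delta^2$ for all unit $v$. This bounds $|\mu_j|$ and $\|\Sigma_j\|$ in terms of $N$ and $\delta$. Keep only these components in (3.2), with $c_j=w_j\mu_j$ and $A_j=w_j\Sigma_j$. Together with (A.7), this gives (3.3) with a size that is uniform over $\mathcal X$. $\square$

**Proof of Theorem 3.** Take a sequence of counterexamples, with $\eta=1/n$ and $N=n$. By Lemma A.2, it suffices to show that every null limit is normal with a constant variance.

For $\xi\in H$, define

$$T_\xi(v,w)=E\big[e^{\mathrm iX(\xi)}\{X(v)X(w)-\langle v,w\rangle\}\big].$$

Apply (3.4) with $g(y)=\cos(ty)$ and $\sin(ty)$. It shows that $E\{e^{\mathrm itb^\top X_n}(X_nX_n^\top-I)\}$ is within $2e^{t^2/2}/n$ of a complex matrix of rank at most $2d$. Hence every finite matrix $(T_\xi(v_i,v_l))_{i,l}$ has rank at most $2d$.

Let $\psi$ be the characteristic function of the null limit of $X(\zeta_j)$. Pass to a subsequence with $|\zeta_j|^2\to c$. Take $M=2d+2$, $v_i=\zeta_{j_i}$ and $\xi=\xi_0+t\sum_{i\le M}\zeta_{j_i}$. By (F1), the limiting $M\times M$ matrix has diagonal and off-diagonal entries

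$$-E\big[e^{\mathrm iX(\xi_0)}\psi^{M-1}(\psi''+c\psi)\big]\quad\text{and}\quad-E\big[e^{\mathrm iX(\xi_0)}\psi^{M-2}(\psi')^2\big],$$

with $\psi$ and its derivatives evaluated at $t$. If these two numbers differed, the rank would be at least $M-1>2d$. So they agree for every $\xi_0$. By (F2) and continuity in $t$, almost surely

$$\psi^{M-2}\{\psi\psi''-(\psi')^2+c\psi^2\}=0\quad\text{on }\mathbb R.$$

On the largest interval around zero where $\psi\ne0$, this says $(\psi'/\psi)'=-c$. Since $\psi(0)=1$ and $\psi'(0)=0$, we get $\psi(t)=e^{-ct^2/2}$ there. By continuity, the interval is the whole line. $\square$
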